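# A Spectral Threshold for Maximizing Increasing Set Functions over Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance bounds for approximately submodular functions usually charge for the worst violation of submodularity. We instead arrange the violations on pairs of elements in matrices, and we bound their Rayleigh quotients over nonnegative vectors, normalized by the marginal gains, by a number $\eta$. We determine how well a nonnegative, increasing function with this property, given by a value oracle, can be maximized over a matroid of rank $K$. For $\eta<1$, the best ratio in randomized polynomial time is $1-e^{-(1-\eta)}$, up to an arbitrarily small error. It is $(1+o(1))/\ln K$ for $\eta=1$ and $\Theta(K^{1-\eta})$ for fixed $\eta>1$. Under a cardinality constraint, the greedy algorithm attains these ratios. For general matroids, we prove a rounding theorem: every point of a matroid polytope can be rounded with no expected loss against Poisson sampling, simultaneously for all increasing functions with $\eta\le1$. A facility location example shows that the constant ratios apply to functions that are a polynomial factor away from every submodular function.

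## 1 Introduction

Many selection problems ask for a feasible subset of a finite set $\Omega$ that maximizes a function $f:2^\Omega\to\mathbb R_+$. When $f$ can only be evaluated, the quality of the solutions that one can find depends on how the elements interact.

The best understood case is that of submodular functions, for which the marginal gain of an element never increases as the set grows. If $f$ is also increasing, the greedy algorithm has ratio $1-1/e$ under a cardinality constraint (Nemhauser et al. 1978). No algorithm with polynomially many function calls does better (Nemhauser and Wolsey 1978). Calinescu et al. (2011) obtain the same ratio for every matroid by rounding the solution of a continuous problem.

Objectives with complementary elements are not submodular. Das and Kempe (2011), Horel and Singer (2016), and Ajayi et al. (2019) bound the greedy algorithm's performance on such objectives through metrics of approximate submodularity. Ajayi et al. emphasize local information, and they propose more complex constraints as a direction for research. The obstacle there is rounding. The standard analyses for matroids rely on a convexity property that fails as soon as one pair of elements is complementary.

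In this paper, we use only the most local violations, those between two elements. We measure them spectrally, by a number $\eta$ that is zero exactly for submodular functions. For nonnegative, increasing functions and matroids of rank $K$, this number determines the approximability of the problem.

| Bound on the spectral violation | Best ratio with polynomially many calls |
|---|---|
| $0\le\eta<1$ | $1-e^{-(1-\eta)}$, up to any $\epsilon>0$ |
| $\eta=1$ | $(1+o(1))/\ln K$ |
| fixed $\eta>1$ | $\Theta(K^{1-\eta})$ |

Thus, up to the threshold $\eta=1$, general matroids are asymptotically no harder than cardinality constraints. The main step is a rounding theorem (Theorem 3) that tolerates complementary elements. The rounding procedure runs the matroid greedy algorithm on random weights drawn from the polar of the matroid polytope.

## 2 Performance Guarantees

Throughout, $f:2^\Omega\to\mathbb R_+$ is increasing and $n=|\Omega|$. We abbreviate $A\cup\{i\}$ to $A+i$ and $A\setminus\{i\}$ to $A-i$, and we write $x(A)=\sum_{i\in A}x_i$. The marginal gain of $i$ is $\rho_i(A)=f(A+i)-f(A)$, which is zero for $i\in A$. We let $\hat S_K$ be an optimal set of size at most $K$, and $S_L$ the greedy set after $L\le n$ iterations.

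Functions are given by value oracles and matroids by independence oracles. Running times count oracle calls and real arithmetic operations. Ratios of randomized algorithms refer to expected values. Proofs are in the appendix.

### 2.1 Existing Metrics and Bounds

Ajayi et al. (2019) add up worst-case increases in marginal gains. Let $d(\ell,k)$ be the maximum of $\rho_s(A\cup B)-\rho_s(A)$ over all $s$ and all disjoint $A,B$ with $|A|=\ell$ and $|B|=k$. Let $\Delta(L,K)=\max_{\ell\le L}\sum_{k<K}d(\ell,k)$.

**Proposition 1.** (Ajayi et al. 2019) *The greedy algorithm satisfies*
$$f(S_L)\ge\big[f(\hat S_K)-\Delta(L,K)\big]\big[1-(1-1/K)^L\big].$$

A function has *submodularity ratio* at least $\gamma\in(0,1]$ if $\sum_{i\in B}\rho_i(A)\ge\gamma[f(A\cup B)-f(A)]$ for all $A,B$.

**Proposition 2.** (Das and Kempe 2011; Chen et al. 2018) *For such functions, the greedy algorithm has ratio $1-e^{-\gamma}$ under a cardinality constraint. A randomized greedy algorithm has ratio $(1+1/\gamma)^{-2}$ under a matroid constraint.*

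The first ratio is optimal (Harshaw et al. 2019), while the second never exceeds $1/4$. Ward and Feldman (2026) study the ordinary greedy algorithm over matroids in this setting. Thiery and Ward (2022) obtain ratios that approach $1-1/e$ under the additional assumption that
$$\sum_{i\in B}\rho_i\big((A\cup B)-i\big)\le\kappa\,[f(A\cup B)-f(A)]$$
for disjoint $A,B$. For fixed $\gamma<1$, their ratios tend to zero as $\kappa$ grows.

Second-order conditions have also been used. Let $R(x)$ contain each $i$ independently with probability $1-e^{-x_i}$. We call $G(x)=\mathbb E f(R(x))$ the *Poisson extension* of $f$. Dughmi et al. (2011) prove that $G$ is concave for sums of matroid rank functions, by showing that a discrete Hessian is negative semidefinite. Ghadiri et al. (2021) bound the Hessian of the multilinear extension in nonnegative directions, with a different normalization from ours. Pedramfar and Aggarwal (2026) extend the continuous side of that theory.

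### 2.2 Proposed Metric and a Local-to-Global Bound

For $A\subseteq\Omega$, let $D_A$ be the diagonal matrix with entries $\rho_i(A)$. Let $H_A$ be the symmetric matrix with zero diagonal and
$$H_A(i,j)=f(A+i+j)-f(A+i)-f(A+j)+f(A),\qquad i\ne j.$$
The rows of both matrices that are indexed by $A$ vanish.

**Definition 1.** The *spectral violation* $\eta(f)$ is the least $\eta\ge0$ such that
$$y^\top H_Ay\le\eta\,y^\top D_Ay\qquad\text{for all }A\subseteq\Omega,\ y\in\mathbb R_+^\Omega. \tag{1}$$
It is infinite if no such $\eta$ exists.

We have $\eta(f)=0$ exactly when $f$ is submodular, and $\eta(f+g)\le\max\{\eta(f),\eta(g)\}$. When the gains outside $A$ are positive, (1) holds at $A$ if the largest eigenvalue of $D_A^{-1/2}H_AD_A^{-1/2}$, restricted to $\Omega\setminus A$, is at most $\eta$. In this test one may first increase entries of $H_A$ symmetrically, for example by discarding the negative ones.

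The value $\eta=1$ has a simple meaning. Draw elements independently from a probability vector $y$ and add them to $A$. The expected gain of the second draw minus that of the first is $y^\top(H_A-D_A)y$. Hence, $\eta(f)\le1$ says that independent draws from any distribution have diminishing returns on average.

For a given $\eta\ge0$ and $K\ge1$, define
$$\gamma_K=\frac{1-\eta}{1-\prod_{k=1}^K\left(1-\frac{1-\eta}{k}\right)}\quad(\eta\ne1),\qquad\qquad \gamma_K=\Big(\sum_{k=1}^K\frac1k\Big)^{-1}\quad(\eta=1).$$
This sequence is nonincreasing, and $\gamma_1=1$. It tends to $1-\eta$ if $\eta<1$, is asymptotic to $1/\ln K$ if $\eta=1$, and is $\Theta(K^{1-\eta})$ if $\eta>1$.

**Theorem 1.** *Suppose $\eta(f)\le\eta$. For all $A,B\subseteq\Omega$ with $|B|\le K$,*
$$\sum_{i\in B}\rho_i(A)\ge\gamma_K\,[f(A\cup B)-f(A)]. \tag{2}$$
*Consequently,*
$$f(S_L)\ge\big[1-(1-\gamma_K/K)^L\big]f(\hat S_K).$$

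The passage from (1) to (2) is modeled on the local-to-global arguments for spectral independence in sampling (Alev and Lau 2020, Anari et al. 2020). The bound is tight, and additional function calls improve it only slowly.

**Theorem 2.** *Fix $\eta\ge0$, $K\ge2$, $L\ge1$, and $r\in\{0,\dots,K-2\}$. Consider a randomized algorithm that makes $o(n^{r+2})$ function calls and returns at most $L$ elements. Its worst-case ratio against $f(\hat S_K)$, over nonnegative, increasing functions with $\eta(f)\le\eta$, is at most*
$$1-\Big(1-\frac{\gamma_{K-r}}{K-r}\Big)^L.$$

With $r=0$, this shows that the greedy algorithm is exactly optimal among algorithms with $o(n^2)$ calls. The proof uses the hidden-set method of Nemhauser and Wolsey (1978).

**Remark 1.** A small spectral violation permits large growth in marginal gains. Fix $\eta\in(0,1)$. On $K$ elements, let $f(S)=d_0+\dots+d_{|S|-1}$, where $d_0=1$ and $d_{a+1}=(1+\frac{\eta}{K-a-1})d_a$. Then $\eta(f)\le\eta$, but $d_{K-1}/d_0$ and the parameter $\kappa$ are both $\Omega(K^\eta)$. Thus, the bounds of Thiery and Ward (2022) give no constant ratio for this class.

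### 2.3 Generalizing the Bound to Matroids

Consider a matroid on $\Omega$ with rank $K\ge1$, rank function $\operatorname{rk}$, and closure operator $\operatorname{cl}$. We delete its loops, as they belong to no feasible set. The convex hull of the indicator vectors of independent sets is (Edmonds 1970)
$$\mathcal P=\{x\ge0:\ x(A)\le\operatorname{rk}(A)\text{ for all }A\subseteq\Omega\}.$$

Inequality (2) lets the continuous greedy algorithm find $x\in\mathcal P$ with a large value of $G(x)$. It remains to round $x$. The analyses of pipage and swap rounding (Calinescu et al. 2011, Chekuri et al. 2010) require $H_A(i,j)\le0$, so we use a different distribution.

**Definition 2.** Let $x$ lie in the interior of $\mathcal P$. For an independent set $J$, let $\sigma(J)=|J|-x(\operatorname{cl}J)$, which is positive unless $J=\emptyset$. Choose an ordered independent set $(e_1,\dots,e_k)$, of any length $k\ge0$, with probability proportional to
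$$\prod_{\ell=1}^k\frac{x_{e_\ell}}{\sigma(\{e_1,\dots,e_\ell\})}. \tag{3}$$
The *polar rounding* of $x$ is $I=\{e_1,\dots,e_k\}$. Its *blocks* are
$$V_\ell=\operatorname{cl}\{e_1,\dots,e_\ell\}\setminus\operatorname{cl}\{e_1,\dots,e_{\ell-1}\}.$$
We write $V(i)$ for the block that contains $i$, with $V(i)=\emptyset$ if $i\notin\operatorname{cl}I$.

The next lemma explains the name and provides a way to sample.

**Lemma 1.** *Draw $\theta$ uniformly from the polar body*
$$\mathcal Q=\Big\{\theta\in\mathbb R^\Omega:\ \max_{z\in\mathcal P}\theta^\top(z-x)\le1\Big\}.$$
*Scan the elements with $\theta_i>0$ in decreasing order of weight, and keep each one that preserves independence. The resulting sequence has distribution (3).*

Therefore, the law of $I$ is given by the Wachspress coordinates of $x$ in $\mathcal P$ (Warren 1996, Ju et al. 2005). It is classical that these coordinates have mean $x$. Their equilibrium relation along the edges of a polytope (Izmestiev 2010, Winter 2024) suggested part (b) of the next lemma, which we prove directly. We are not aware of an earlier use of these coordinates for rounding on matroids.

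**Lemma 2.** *The polar rounding has the following properties.*

*(a) Given the sequence of blocks, the elements $e_\ell$ are independent, and $e_\ell=j$ with probability $x_j/x(V_\ell)$ for each $j\in V_\ell$.*

*(b) For every $i\in\Omega$ and every $g:2^\Omega\to\mathbb R$,*
$$\mathbb E\big[\mathbf 1\{i\in I\}\,g(I-i)\big]=x_i\,\mathbb E\,g\big(I\setminus V(i)\big).$$

By (b), conditioning on the presence of $i$ has the effect of displacing the representative of its block. By (a), the entering and displaced elements can be treated as two independent draws from one distribution. This is exactly the situation that (1) controls.

**Theorem 3.** *For every matroid and every $x\in\mathcal P$, there is a random independent set $I$ with $\Pr(i\in I)=x_i$ for all $i$, such that*
$$\mathbb E f(A\cup I)\ge\mathbb E f(A\cup R(x)) \tag{4}$$
*for every $A\subseteq\Omega$ and every increasing $f$ with $\eta(f)\le1$. For interior $x$, the polar rounding has this property.*

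*Conversely, suppose $\eta(f)>1$. Then there are a set $A$, a matroid of rank one, and a point $x\in\mathcal P$ for which no random independent set with marginals $x$ satisfies (4).*

The only obstruction to (4) therefore occurs already in rank one. Lemma 2 also gives a statement that does not involve $f$. Let $x_V$ agree with $x$ on $V$ and vanish elsewhere.

**Corollary 1.** *For the polar rounding, the covariance matrix of $\mathbf 1_I$ is*
$$\operatorname{diag}(x)-\mathbb E\sum_\ell\frac{x_{V_\ell}x_{V_\ell}^\top}{x(V_\ell)}.$$
*In particular, distinct elements are nonpositively correlated, and $\operatorname{Var}(a(I))\le\sum_ia_i^2x_i$ for every $a\in\mathbb R^\Omega$.*

Swap rounding has the first property, and maximum-entropy distributions on bases have the second, by the log-concavity theorem of Anari et al. (2018). The polar rounding has both. We now state the resulting performance bound.

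**Theorem 4.** *Let $f$ be nonnegative and increasing with $\eta(f)\le\eta$. Let $O$ be an optimal independent set of a matroid of rank $K$.*

*(a) If $\eta\le1$, then for every $\epsilon\in(0,1)$, a randomized algorithm finds, in time polynomial in $n$ and $1/\epsilon$, an independent set $I$ with*
$$\mathbb E f(I)\ge(1-e^{-\gamma_K}-\epsilon)f(O)\ge(1-e^{-(1-\eta)}-\epsilon)f(O).$$
*The algorithm does not need to know $\eta$.*

*(b) For each fixed $\eta>1$, a randomized polynomial-time algorithm finds an independent set $I$ with $\mathbb E f(I)\ge\frac{\gamma_K}{6\eta}f(O)$.*

An algorithm with polynomially many calls is subject to Theorem 2 for some fixed $r$. Taking $L=K\to\infty$ there gives the following conclusion.

**Corollary 2.** *Fix $\eta\ge0$. Consider nonnegative, increasing functions with $\eta(f)\le\eta$ and matroids of rank $K$.*

1. *If $\eta<1$, the supremum of the ratios that can be guaranteed for all $K$ is $1-e^{-(1-\eta)}$.*
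2. *If $\eta=1$, the best ratio is $(1+o(1))/\ln K$ as $K\to\infty$.*
3. *If $\eta>1$, the best ratio is $\Theta(K^{1-\eta})$.*

*The algorithms run in randomized polynomial time. The impossibility statements apply to every algorithm with polynomially many function calls, even under a cardinality constraint.*

## 3 Illustrative Example: Facility Location with Complementary Services

We now bound the spectral violation from the structure of a problem. Here, $\Omega$ is a set of candidate facilities.

Ajayi et al. (2019) add a bonus $u_{pq}\ge0$ to the facility location objective for each pair $\{p,q\}$ of open facilities. Suppose each open facility $p$ also earns a reward $a_p>0$. Then $H_A(p,q)\le u_{pq}$ and $\rho_p(A)\ge a_p$ for $p,q\notin A$. The spectral violation is thus at most the largest eigenvalue of the single matrix $(u_{pq}/\sqrt{a_pa_q})$, where $u_{pp}=0$.

Stronger forms of cooperation are also covered. Suppose client $j$ has demand $b_j\ge0$ and uses several services. The level of service $k$ is a positive, increasing, submodular function $s_{jk}(S)$ of the open facilities. Revenue has the Cobb–Douglas form
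$$h(S)=\sum_jb_j\prod_ks_{jk}(S)^{\alpha_{jk}},\qquad\alpha_{jk}\ge0.$$

**Proposition 3.** *Let $\beta>0$. Suppose $s_{jk}(A+i)\le(1+\beta)s_{jk}(A)$ for all $j,k,A,i$, and $\sum_k\alpha_{jk}\le(1+2\beta)^{-3}$ for all $j$. Then $\eta(h)\le\beta/(1+\beta)$.*

Theorem 4 then gives the ratio $1-e^{-1/(1+\beta)}-\epsilon$ over any matroid. This holds for any number of clients and services, and it uses only evaluations of $h$.

For a concrete instance, partition $\Omega$ into sets $X$ and $Y$ of size $K$, and let
$$h(S)=\big[(8+|S\cap X|)(8+|S\cap Y|)\big]^{1/4}.$$
Proposition 3 applies with $\beta=1/8$, so the guaranteed ratio exceeds $0.58$ for small $\epsilon$. In contrast, $d(0,k)=\Omega(k^{1/4})$ for $1\le k<K$, while $h(\Omega)=O(K^{1/2})$. Proposition 1 is therefore vacuous for large $K$.

This function is also far from submodular in the multiplicative sense of Horel and Singer (2016). If $g$ is submodular and $g\le h\le Cg$ with $C\ge1$, then
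$$C\ge\frac{h(X\cup Y)}{h(X)+h(Y)}=\frac12\Big(1+\frac K8\Big)^{1/4}.$$

## 4 Conclusion

A spectral bound on pairwise violations determines how well nonnegative, increasing functions can be maximized over matroids. The value $\eta=1$ is the threshold both for constant ratios and for rounding without loss against the Poisson extension.

Some questions remain. For $\eta>1$, our matroid bounds match only up to a factor that depends on $\eta$. Our rounding procedure uses a general sampler for convex bodies, and a combinatorial sampler for (3) would be more practical. Finally, we bound $\eta(f)$ from problem structure and give no general method for computing it efficiently.

## Appendix

Let $c_0=0$ and $c_k=1/\gamma_k$ for $k\ge1$. The definition of $\gamma_k$ gives
$$kc_k=1+(k-1+\eta)c_{k-1},\qquad c_k-c_{k-1}=\frac1k\prod_{m=1}^{k-1}\Big(1-\frac{1-\eta}m\Big)\ge0. \tag{5}$$
In particular, $c_k\le k$ when $\eta\le1$.

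For any set function $g$, conditioning on $R(x)-i$ shows that
$$\partial_i\,\mathbb E g(R(x))=\mathbb E\big[g(R(x)+i)-g(R(x))\big].$$
Applying this twice yields
$$\partial_iG(x)=\mathbb E\rho_i(R(x)),\qquad\nabla^2G(x)=\mathbb E\big[H_{R(x)}-D_{R(x)}\big]. \tag{6}$$

**Proof of Theorem 1:** We may assume $A\cap B=\emptyset$. Let $k=|B|$ and $\Sigma=\sum_{i\in B}\rho_i(A)$. We show by induction on $k$, for all $A$, that $f(A\cup B)-f(A)\le c_k\Sigma$. The case $k=0$ is trivial. For each $j\in B$, the inductive hypothesis at $A+j$ gives
$$f(A\cup B)-f(A)\le\rho_j(A)+c_{k-1}\sum_{i\in B-j}\big[\rho_i(A)+H_A(i,j)\big].$$
Sum over $j$ and apply (1) with $y=\mathbf 1_B$. By (5),
$$k[f(A\cup B)-f(A)]\le\Sigma+c_{k-1}(k-1+\eta)\Sigma=kc_k\Sigma.$$
Because $c_k\le c_K$, this proves (2).

Now take $A=S_\ell$ and $B=\hat S_K$. Monotonicity and the greedy choice give
$$\gamma_K[f(\hat S_K)-f(S_\ell)]\le K[f(S_{\ell+1})-f(S_\ell)].$$
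Hence, $f(\hat S_K)-f(S_{\ell+1})\le(1-\gamma_K/K)[f(\hat S_K)-f(S_\ell)]$. Iterate and use $f(\emptyset)\ge0$. $\square$

**Proof of Theorem 2:** Let $p=\gamma_{K-r}/(K-r)$ and $q=1-p$, so that $0<q<1$. Define
$$d_a=pq^a\quad(0\le a\le r),\qquad d_{a+1}=\Big(1+\frac{\eta}{K-a-1}\Big)d_a\quad(r\le a\le K-2).$$
Let $u(a)=d_a+\dots+d_{K-1}$, with $u(K)=0$. Downward induction with (5) gives $u(a)=(K-a)c_{K-a}d_a$ for $r\le a<K$. Thus $u(r)=q^r$, and so $u(a)=q^a$ for all $a\le r+1$. Since $u(0)=1$ and $d_a\ge pq^a$, we also have $u(a)\le q^a$ for all $a$.

Fix $\delta\in(0,1)$. For a set $O$ of size $K$, let
$$g_O(S)=1-q^{|S\setminus O|}u(|S\cap O|),\qquad f_O=\min\{g_O,1-\delta\}.$$
Both functions are nonnegative and increasing, and $f_O(O)=1-\delta$.

We first check that $\eta(f_O)\le\eta$. Fix $A$, let $a=|A\cap O|$ and $b=|A\setminus O|$, and take distinct $i,j\notin A$. For $g_O$,
$$H_A(i,j)=\begin{cases}-q^bp^2u(a)&\text{if }i,j\notin O,\\-q^bp\,d_a&\text{if exactly one of }i,j\text{ is in }O,\\ q^b(d_{a+1}-d_a)&\text{if }i,j\in O.\end{cases}$$
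In the last case $\rho_i(A)=q^bd_a$, so the entry is at most $\eta\rho_i(A)/(K-a-1)$.

Now pass to $f_O$. If $g_O(A+i)$ or $g_O(A+j)$ is at least $1-\delta$, the entry for $f_O$ is nonpositive. Otherwise, truncation preserves $\rho_i(A)$ and does not increase the entry. Thus, for $f_O$, the positive entries in row $i$ of $H_A$ sum to at most $\eta\rho_i(A)$. Inequality (1) follows from $2y_iy_j\le y_i^2+y_j^2$.

Next, let $f_0(S)=\min\{1-q^{|S|},1-\delta\}$, and choose an integer $M$ with $q^M\le\delta$. The properties of $u$ show that $f_O(S)=f_0(S)$ unless $|S|<M$ and $|S\cap O|\ge r+2$. For fixed $S$ and uniformly random $O$, this exception has probability at most $(MK/n)^{r+2}$.

Fix the algorithm's random choices, run it on $f_0$, and count its output as one more call. With probability $1-o(1)$ over $O$, all these calls have the same answers under $f_O$. In that event, the output under $f_O$ has value at most $1-q^L$. Averaging, for some $O$ the expected ratio is at most $(1-q^L+o(1))/(1-\delta)$. Let $n\to\infty$ and then $\delta\to0$. $\square$

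**Proof of Lemma 1:** Let $N(\theta)=\max_{z\in\mathcal P}\theta^\top(z-x)$. This function is positively homogeneous, and it is positive for $\theta\ne0$ because $x$ is interior. For every measurable cone $\mathcal C$,
$$\int_{\mathcal C}e^{-N(\theta)}d\theta=\int_0^\infty e^{-t}\operatorname{vol}(\mathcal C\cap t\mathcal Q)\,dt=n!\operatorname{vol}(\mathcal C\cap\mathcal Q).$$

Fix an ordered independent set $(e_1,\dots,e_k)$, with underlying set $J$ and blocks $V_\ell$. Write $\tau_\ell=\theta_{e_\ell}$ and $\tau_{k+1}=0$. Up to a null set, the scan returns this sequence on the cone $\mathcal C$ defined by
$$\tau_1>\dots>\tau_k>0,\qquad\theta_i<\tau_\ell\ \ (i\in V_\ell-e_\ell),\qquad\theta_i<0\ \ (i\notin\operatorname{cl}J).$$
The scan finds an independent set of maximum weight, so $N(\theta)=\sum_\ell\tau_\ell-\theta^\top x$ on $\mathcal C$. Integrating $e^{-N}$ over the coordinates outside $J$ leaves $\prod_{i\notin J}x_i^{-1}$ times
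$$\exp\Big(-\sum_\ell(1-x(V_\ell))\tau_\ell\Big)=\exp\Big(-\sum_\ell\sigma(\{e_1,\dots,e_\ell\})(\tau_\ell-\tau_{\ell+1})\Big).$$
The differences $\tau_\ell-\tau_{\ell+1}$ range freely over $(0,\infty)$. The full integral is therefore (3) divided by the constant $\prod_{i\in\Omega}x_i$. $\square$

**Proof of Lemma 2:** (a) Let $F_\ell=V_1\cup\dots\cup V_\ell$, a closed set of rank $\ell$. Every $j\in V_\ell$ satisfies $\operatorname{cl}(F_{\ell-1}+j)=F_\ell$. Hence, the sequences with blocks $V_1,\dots,V_k$ are exactly the members of $V_1\times\dots\times V_k$. The denominators in (3) equal $\ell-x(F_\ell)$ and depend only on the blocks. This proves (a).

(b) For an ordering $\pi$ of an independent set, let $w(\pi)$ be the product of $1/\sigma$ over its nonempty prefixes. Let $Z(J)$ be the sum of $w(\pi)$ over the orderings of $J$, with $Z(\emptyset)=1$. Then
$$\Pr(I=J)=\lambda Z(J)\prod_{j\in J}x_j$$
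for a constant $\lambda$. We claim that for $i\in J$,
$$\sum_{\pi\text{ orders }J}w(\pi)\big[1-x(V(i))\big]=Z(J-i), \tag{7}$$
where $V(i)$ is computed from $\pi$.

Fix an ordering of $J-i$, with prefixes $\emptyset=T_0\subset\dots\subset T_m=J-i$. Let $\pi_\ell$ be obtained by inserting $i$ after $T_\ell$, for $0\le\ell\le m$. For this ordering,
$$1-x(V(i))=\sigma(T_\ell+i)-\sigma(T_\ell),\qquad w(\pi_\ell)=\prod_{a=1}^{\ell}\frac1{\sigma(T_a)}\prod_{a=\ell}^m\frac1{\sigma(T_a+i)}.$$
Put $U_\ell=w(\pi_\ell)\sigma(T_\ell+i)$ and $U_{-1}=0$. Then $w(\pi_\ell)\sigma(T_\ell)=U_{\ell-1}$, where the case $\ell=0$ uses $\sigma(\emptyset)=0$. The contributions of $\pi_0,\dots,\pi_m$ to (7) telescope to $U_m$, which is the weight of the fixed ordering of $J-i$. Summing over those orderings proves (7).

Multiply (7) by $\lambda g(J-i)\prod_{j\in J}x_j$ and sum over independent sets $J\ni i$. The sets $J-i$ are exactly the independent sets whose closure omits $i$. Therefore,
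$$\mathbb E\big[\mathbf 1\{i\in I\}(1-x(V(i)))\,g(I-i)\big]=x_i\,\mathbb E\big[\mathbf 1\{i\notin\operatorname{cl}I\}\,g(I)\big].$$
Conditioning on the blocks and using (a) gives
$$\mathbb E\big[\mathbf 1\{i\in I\}\,x(V(i))\,g(I-i)\big]=x_i\,\mathbb E\big[\mathbf 1\{i\in\operatorname{cl}I\}\,g(I\setminus V(i))\big].$$
The sum of these two identities is (b). $\square$

**Proof of Theorem 3:** Suppose first that $x$ is interior, and let $I$ be its polar rounding. Lemma 2(b) with $g=1$ gives $\Pr(i\in I)=x_i$. The function $f(A\cup\cdot)$ has spectral violation at most $\eta(f)$, so it suffices to prove (4) for $A=\emptyset$.

For $t\in[0,1]$, let $C_t$ contain each element independently with probability $t$, and let $R_t=R((1-t)x)$. Take $I$, $C_t$, and $R_t$ to be independent. For $T\subseteq\Omega$, write $T^t=(T\cap C_t)\cup R_t$, and define
$$\Phi(t)=\mathbb E f(I^t).$$
Then $\Phi(0)=G(x)$ and $\Phi(1)=\mathbb E f(I)$. Differentiating with respect to the inclusion probabilities of $C_t$ and $R_t$ gives
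$$\Phi'(t)=\sum_i\mathbb E\big[\mathbf 1\{i\in I\}\,\rho_i((I-i)^t)\big]-\sum_ix_i\,\mathbb E\rho_i(I^t).$$
Apply Lemma 2(b) to the $i$th term of the first sum, with $g(T)=\mathbb E\rho_i(T^t)$. This yields
$$\Phi'(t)=\mathbb E\sum_ix_i\big[\rho_i((I\setminus V(i))^t)-\rho_i(I^t)\big].$$
The terms with $i\notin\operatorname{cl}I$ vanish, and we group the others by block.

Condition on the blocks, fix $\ell$, and let $A_\ell=(I\setminus V_\ell)^t$. This set is determined by $R_t$, by $C_t\setminus V_\ell$, and by the representatives of the other blocks. Condition on these as well. By Lemma 2(a), $e_\ell=j$ with probability $x_j/x(V_\ell)$. Given $e_\ell$, the set $I^t$ is $A_\ell+e_\ell$ with probability $t$ and is $A_\ell$ otherwise. The conditional contribution of block $\ell$ is thus
$$-\frac t{x(V_\ell)}\sum_{i,j\in V_\ell}x_ix_j\big[\rho_i(A_\ell+j)-\rho_i(A_\ell)\big].$$
The bracket is the $(i,j)$ entry of $H_{A_\ell}-D_{A_\ell}$, including when $i=j$. Hence,
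$$\Phi'(t)=t\,\mathbb E\sum_\ell\frac{x_{V_\ell}^\top(D_{A_\ell}-H_{A_\ell})\,x_{V_\ell}}{x(V_\ell)}.$$
Every summand is nonnegative when $\eta(f)\le1$. Thus $\Phi(1)\ge\Phi(0)$, which is (4).

For $x$ on the boundary, take interior points that converge to $x$. Along a subsequence, the laws of their polar roundings converge. The limit does not depend on $f$, has marginals $x$, and satisfies (4) by continuity.

For the converse, choose $A$ and $y\ge0$ with $y^\top(H_A-D_A)y>0$. Take the uniform matroid of rank one and $x=ty$, for small $t>0$. The marginals determine the law of $I$, and
$$\mathbb E f(A\cup I)=f(A)+t\sum_iy_i\rho_i(A).$$
By (6), applied to $f(A\cup\cdot)$ at the origin,
$$\mathbb E f(A\cup R(ty))=\mathbb E f(A\cup I)+\frac{t^2}2y^\top(H_A-D_A)y+O(t^3).$$
So (4) fails for small $t$. $\square$

**Proof of Corollary 1:** By Lemma 2(a), the $(i,j)$ entry of $\mathbb E\sum_\ell x_{V_\ell}x_{V_\ell}^\top/x(V_\ell)$ is $x_i\Pr(j\in I\cap V(i))$. For $i=j$, this equals $x_i^2$. For $i\ne j$, Lemma 2(b) with $g(T)=\mathbf 1\{j\in T\}$ shows that it equals $x_ix_j-\Pr(i,j\in I)$. This proves the formula. The subtracted matrix is entrywise nonnegative and positive semidefinite, which gives the two consequences. $\square$

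**Proof of Theorem 4:** We use the following sampling result (Dyer et al. 1991, Lovász and Vempala 2006). Suppose a convex body in $\mathbb R^n$ has a membership oracle and lies between two given concentric balls. Then one can sample within total variation distance $\delta$ of its uniform distribution, in time polynomial in $n$, $1/\delta$, and the ratio of the radii.

(a) Let $v=f(O)$ and $\delta=\epsilon/6$. Every singleton is independent. Inequality (2), with $A=\emptyset$, $B=\Omega$, and $n$ in place of $K$, gives
$$f(\Omega)\le nc_n\max_if(\{i\})\le n^2v. \tag{8}$$

We run the continuous greedy algorithm of Calinescu et al. (2011) on $G$. Let $M=\lceil n^4/\delta\rceil$, $\tau=(1-\delta)/M$, and $x^0=\frac\delta{2n}\mathbf 1$. At step $m=0,\dots,M-1$, estimate each $\partial_iG(x^m)$ by sampling, using (6). Choose an independent set $J_m$ of maximum estimated weight, and set $x^{m+1}=x^m+\tau\mathbf 1_{J_m}$.

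By (8) and Hoeffding's inequality, $O(n^6\delta^{-2}\log(nM/\delta))$ samples per estimate make all errors at most $\delta v/n$, with probability at least $1-\delta$. In this event, (2) and (6) give
$$\nabla G(x^m)^\top\mathbf 1_{J_m}\ge\mathbb E\sum_{i\in O}\rho_i(R(x^m))-2\delta v\ge\gamma_K[v-G(x^m)]-2\delta v.$$
By (6) and (8), each second derivative of $G$ has absolute value at most $n^2v$. The Taylor remainder in one step is therefore at most $\tau^2n^4v\le\tau\delta v$. It follows that
$$v-G(x^{m+1})\le(1-\tau\gamma_K)[v-G(x^m)]+3\tau\delta v.$$
For $x=x^M$, we obtain
$$G(x)\ge\big(1-e^{-(1-\delta)\gamma_K}-3\delta\big)v\ge(1-e^{-\gamma_K}-4\delta)v.$$

It remains to round $x$. The simplex $\{z\ge0:z(\Omega)\le1\}$ lies in $\mathcal P$ and contains the ball of radius $1/(2n)$ about $\frac1{2n}\mathbf 1$. Moreover, $x=\delta\cdot\frac1{2n}\mathbf 1+(1-\delta)z$ for some $z\in\mathcal P$. So $\mathcal P$ contains the ball of radius $\delta/(2n)$ about $x$, and it lies in the ball of radius $\sqrt n$ about $x$. The polar body $\mathcal Q$ thus lies between the balls of radii $1/\sqrt n$ and $2n/\delta$ about the origin. Membership in $\mathcal Q$ is decided by the matroid greedy algorithm.

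By Lemma 1, we can sample in polynomial time an independent set whose law is within total variation distance $\delta$ of the polar rounding. Every independent set has value in $[0,v]$. By Theorem 3, the expected value of the sample is therefore at least $G(x)-\delta v$. The failure of the estimates costs at most another $\delta v$. This proves (a).

(b) Let $p=1/(2\eta)$ and $\bar f(S)=\mathbb E f(S\cap C_p)$, with $C_p$ as in the proof of Theorem 3. For distinct $i,j\notin A$, the marginal gains of $\bar f$ are $p\,\mathbb E\rho_i(A\cap C_p)$, and its pairwise violations are $p^2\,\mathbb EH_{A\cap C_p}(i,j)$. Applying (1) to vectors supported outside $A$ gives $\eta(\bar f)\le p\eta=1/2$.

Apply (a) to $\bar f$ with $\epsilon=1/20$. The derivatives can be estimated from the unbiased samples
$$f((R(x)+i)\cap C_p)-f(R(x)\cap C_p)\in[0,f(\Omega)].$$
The first inequality in (8) holds for every $\eta$, so $f(\Omega)\le2\eta nc_n\max_i\bar f(\{i\})$. For fixed $\eta$, this is a polynomial multiple of the optimal value of $\bar f$. Hence, polynomially many samples suffice. Since $1-e^{-1/2}-1/20>1/3$, we obtain
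$$\mathbb E f(I)\ge\mathbb E\bar f(I)\ge\bar f(O)/3.$$

Finally, let $\varphi(t)=\mathbb E f(O\cap C_t)$. By (2),
$$(1-t)\varphi'(t)=\mathbb E\sum_{i\in O}\rho_i(O\cap C_t)\ge\gamma_K[f(O)-\varphi(t)].$$
Integrating gives $\bar f(O)=\varphi(p)\ge[1-(1-p)^{\gamma_K}]f(O)\ge p\gamma_Kf(O)$, which proves (b). $\square$

**Proof of Proposition 3:** Condition (1) is preserved by nonnegative linear combinations, so we consider one client and drop its index. Fix $A$ and scale so that $h(A)=1$. Define vectors $r_i$ and a function $\psi$ by
$$r_{ik}=\frac{s_k(A+i)}{s_k(A)}-1\in[0,\beta],\qquad\psi(z)=\prod_k(1+z_k)^{\alpha_k}.$$
Then $\rho_i(A)=\psi(r_i)-1$. For all $i,j\in\Omega$, including $i=j$, let
$$Q_{ij}=\psi(r_i+r_j)-\psi(r_i)-\psi(r_j)+1=\int_0^1\!\!\int_0^1r_i^\top\nabla^2\psi(tr_i+t'r_j)\,r_j\,dt\,dt'.$$
Submodularity of each $s_k$ gives $H_A(i,j)\le Q_{ij}$ for $i\ne j$.

When all coordinates of $z$ lie in $[0,2\beta]$, we have $1\le\psi(z)\le1+2\beta$ and
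$$\partial_k\partial_l\psi(z)=\psi(z)\,\frac{\alpha_k\alpha_l-\mathbf 1\{k=l\}\alpha_k}{(1+z_k)(1+z_l)}.$$
Therefore,
$$Q_{ij}\le(1+2\beta)(\alpha^\top r_i)(\alpha^\top r_j)-(1+2\beta)^{-2}\sum_k\alpha_kr_{ik}r_{jk}.$$
For $y\ge0$, put $\bar r=\sum_iy_ir_i$. The Cauchy–Schwarz inequality gives
$$y^\top Qy\le\Big[(1+2\beta)\sum_k\alpha_k-(1+2\beta)^{-2}\Big]\sum_k\alpha_k\bar r_k^2\le0.$$
Thus, $y^\top H_Ay\le-\sum_iy_i^2Q_{ii}$.

To bound the diagonal, let $\chi(t)=\psi(tr_i)$, so that $\chi'(t)=\chi(t)\sum_k\alpha_kr_{ik}/(1+tr_{ik})$. The function $\chi$ is increasing, and $1+(t+1)r_{ik}\le(1+\beta)(1+tr_{ik})$ for $t\ge0$. Hence, $\chi'(t+1)\ge\chi'(t)/(1+\beta)$. Integrating over $[0,1]$ gives
$$-Q_{ii}=[\chi(1)-\chi(0)]-[\chi(2)-\chi(1)]\le\frac\beta{1+\beta}\,\rho_i(A).$$
This proves (1) with $\eta=\beta/(1+\beta)$. $\square$
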